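# Fast Gauss Transforms for Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of Gaussian kernels are the basic operation in kernel regression, density estimation and Gaussian process learning. The fast Gauss transform evaluates them to high precision, but at a cost exponential in the number $D$ of coordinates. Data often has a much smaller intrinsic dimension $k$, and it has been unknown how far $k$ can replace $D$.

We settle this question for both rank and running time. Let $L=\log(1/\varepsilon)$. Over a wide range of parameters, the worst-case rank needed to approximate the kernel within $\varepsilon$ on a $k$-dimensional set of unit diameter is $\exp\big((1+o(1))\sqrt{kL\log(D/\sqrt{kL})}\big)$. On manifolds with $s$ bounded derivatives, $k$ becomes $k/s$. We also compute all $n$ leave-one-out kernel sums, at any bandwidth and to inverse-polynomial relative error, in time $n^{1+o(1)}$ whenever $k\log(2+D/\log n)=o(\log n)$. When this quantity is $\Omega(\log n)$, the Strong Exponential Time Hypothesis implies that nearly quadratic time is necessary.

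## 1 Introduction

Many learning methods compare every pair of data points through a Gaussian kernel. Done directly, this takes quadratic time. The fast Gauss transform [10] replaces the kernel locally by a low-rank expansion, and reaches error $\varepsilon$ with about $\log^{D}(1/\varepsilon)$ terms. The same expansion explains the kernel's fast eigenvalue decay, on which many statistical guarantees rest.

These bounds say little when $D$ is large. The usual hope is that only the intrinsic dimension of the data matters, and practical codes are designed around this hope [17]. We determine how much of it is true at high precision.

### 1.1 Basic Definitions

The Gaussian kernel is $K(p,q)=\exp(-\|p-q\|^2/2\sigma^2)$. We rescale so that the bandwidth $\sigma$ is $1$. Logarithms are natural unless a base is shown.

Let $P\subset\mathbb R^D$ consist of $n\ge2$ distinct points with labels $y_p\in[-1,1]$. For $q\in P$ put
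$$S_y(q)=\sum_{p\in P\setminus\{q\}}y_pK(p,q),$$
and write $S_1(q)$ when all labels are $1$. For $\varepsilon\le 1/2$, an *$\varepsilon$-Gauss transform* returns numbers $\hat S_y(q)$ with
$$|\hat S_y(q)-S_y(q)|\le\varepsilon S_1(q)\qquad\text{for all }q\in P.$$

No lower bound on $S_1(q)$ is assumed. Controlling a numerator and a denominator in this way controls their ratio, as in [23]. Here $\hat S_y/\hat S_1$ is within $2\varepsilon/(1-\varepsilon)$ of the leave-one-out regression estimate $S_y/S_1$. For unit vectors, this ratio is softmax self-attention with tied keys and queries and a masked diagonal.

For a finite set $X$, let $\operatorname{rank}_\varepsilon(X)$ be the least rank of a matrix that is entrywise within $\varepsilon$ of $(K(x,x'))_{x,x'\in X}$.

### 1.2 Intrinsic Dimension

Let $k$ and $s$ be positive integers. We use two standard models.

- A set is *$k$-dimensional* if, for all $0<r\le\Delta$, every subset of diameter at most $\Delta$ with pairwise distances at least $r$ has at most $(16\Delta/r)^k$ points. A set of doubling dimension $k$ is $k$-dimensional, and a $k$-dimensional set has doubling dimension $O(k)$.
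- A *$(k,s)$-patch* is a set $\varphi([0,1]^k)$, where $\varphi:\mathbb R^k\to\mathbb R^D$ is $C^s$ and its derivatives of orders $1,\dots,s$ have operator norm at most $1$.

Let $R(k,D,\varepsilon)$ be the largest $\operatorname{rank}_\varepsilon(X)$ over finite $k$-dimensional $X\subset\mathbb R^D$ of diameter at most $1$. Let $R_s(k,D,\varepsilon)$ be the largest over finite subsets of $(k,s)$-patches.

Put $L=\log(1/\varepsilon)$ and $\ell=\log(D/\sqrt{kL})$. Our asymptotic statements about rank concern the regime
$$\ell\to\infty,\qquad k(\ell+\log^2L)=o(L).\tag{1}$$
For fixed $k$, this says that $D/\sqrt L\to\infty$ and $D=(1/\varepsilon)^{o(1)}$.

### 1.3 Our Approach

One can summarize data by many small cells with one number each, or by one cell with many moments. The first costs a power of $1/\varepsilon$, and the second is exponential in $D$. Balancing cell size against degree already improves on both.

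The optimal summary uses a different cell size for each degree. Values are kept on a fine net, gradients on a coarser net, and so on, with about the same budget for each order. The error is then the *product* of the net radii. A tensor product of simplices of decreasing size attains the same product. We make that set $k$-dimensional by attaching it to a $k$-dimensional grid.

Relative error requires one more step, since expansions are too inaccurate at isolated points. A packing argument shows that all isolated points together can be handled by direct summation.

### 1.4 Our Results

We first determine the worst-case rank, including the constant in the exponent. In regime (1),
$$\log R=(1+o(1))\sqrt{kL\ell},\qquad\log R_s=(1+o(1))\sqrt{kL\ell/s},$$
where $k$ and $s$ are fixed in the second formula (Theorems 10 and 11). The same formulas govern the number of kernel eigenvalues above $\varepsilon$, and the maximum information gain of a Gaussian process (Corollary 12).

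For example, fix $k$ and take $D\approx L^2$. Covering alone and Taylor expansion alone each give a bound polynomial in $1/\varepsilon$. The true value is $\exp((1+o(1))\sqrt{1.5\,kL\log L})$. Thus intrinsic dimension removes the polynomial dependence on $1/\varepsilon$, but no bound of the form $(DL)^{f(k)}$ can hold.

We then locate the threshold for almost-linear time. For $O(\log n)$-bit inputs and inverse-polynomial $\varepsilon$, the transform takes time $n^{1+o(1)}$ if
$$k\log(2+D/\log n)=o(\log n)$$
(Corollary 7). This includes constant $k$ with $D=n^{o(1)}$, and arbitrary data with $D=o(\log n)$. If the left side is $\Omega(\log n)$, the Strong Exponential Time Hypothesis (SETH) rules out every fixed exponent below $2$ (Theorem 13).

### 1.5 Related Work

Our algorithm uses the expansion of the improved fast Gauss transform [22]. Dual-tree transforms guarantee relative error [16], and tree methods have linear-time analyses under expansion assumptions when the kernel and error are fixed [18]. High-dimensional density estimation methods such as [6] cost a power of $1/\varepsilon$.

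The closest rank bounds assume more structure. Huang et al. [13] treat linear subspaces, and Altschuler and Parrilo [3] treat algebraic varieties. Altschuler et al. [2] give polylogarithmic bounds on a fixed smooth manifold, with constants that depend on the manifold. Theorem 11 shows that finitely many derivative bounds cannot control such constants. General bounds on eigenvalues [5] and information gain [19] have $D$ in an exponent. So do the logarithmic factors in learning rates under box-counting assumptions [12].

Hardness of kernel sums in terms of $D$ is studied in [1, 4]. Our reduction uses interpolation across scales as in [1], and a Chinese remainder encoding as in [7, 21].

Relative error at *arbitrary external* queries is a harder problem than ours. At small bandwidth it solves bichromatic closest pair, which is SETH-hard already in dimension $2^{O(\log^*n)}$ [7]. Untied attention is hard in the same dimension [11], and near-linear algorithms for it have been given up to dimension three [14].

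## 2 Aggregation Methods

For a standard normal $g\in\mathbb R^D$, let $\psi(x)=e^{i\langle g,x\rangle}$. We view it in the real Hilbert space with inner product $\operatorname{Re}\mathbb E[u\bar v]$. Then $K(x,x')=\langle\psi(x),\psi(x')\rangle$.

A subspace $V$ *captures $X$ with error $\varepsilon$* if $\operatorname{dist}(\psi(x),V)^2\le\varepsilon$ for all $x\in X$. Projecting the features onto $V$ then changes each inner product by at most $\varepsilon$, so $\operatorname{rank}_\varepsilon(X)\le\dim V$. An *$r$-net* is a maximal subset with pairwise distances at least $r$.

**Graded nets.** Fix an integer $m\ge1$ and put $B=1+D/m$. For $0\le j<m$, let $C_j$ be an $r_j$-net of $X$, where $r_j=\frac12B^{-(m-j)/k}$. Take
$$V=\operatorname{span}\{\partial^\alpha\psi(c):\ 0\le j<m,\ |\alpha|=j,\ c\in C_j\}.$$

**Split transform.** Put $L_n=\log(n/\varepsilon)$, and let $r_q$ be the distance from $q\in P$ to its nearest other point. A parameter $t\ge1$ trades cell size against the degree $\mu=\lfloor6L_n/t\rfloor$.

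> **Algorithm 1: Split transform**
>
> 1. Let $2^i$ be the largest power of two not exceeding $e^{-t}\sqrt{L_n}$. Build a $2^i$-net of $P$, and assign each point to a net point within distance $2^i$.
> 2. For each net point $c$ and each $|\alpha|\le\mu$, compute $A_{c,\alpha}=\sum_{p\text{ assigned to }c}y_pK(p,c)(p-c)^\alpha/\alpha!$.
> 3. For each $q$ with $r_q^2\le2L_n$, return
> $$-y_q+\sum_{c:\,\|c-q\|\le3\sqrt{L_n}}K(c,q)\sum_{|\alpha|\le\mu}A_{c,\alpha}(q-c)^\alpha.$$
> 4. For every other $q$, return $\sum_{p:\,0<\|p-q\|\le2r_q}y_pK(p,q)$.

## 3 Analysis

We begin with three lemmas, and then apply them to the two methods. Let $\Phi$ be twice the ratio of the largest to the smallest distance in $P$. It does not depend on the bandwidth.

**Structural results.** The first lemma prescribes each order of derivative at its own point. In one variable this is Abel–Gontscharoff interpolation; see [9].

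**Lemma 1.** *Let $f(x)=\langle h,\psi(x)\rangle$ with $\|h\|=1$. Then $\|\nabla^mf\|\le m^{m/2}$ everywhere, for every $m\ge1$.*

*Suppose further that $r_0\le\dots\le r_{m-1}\le\frac12$, and that for each $j<m$ some point $c_j$ satisfies $\|c_j-x\|\le r_j$ and $\|\nabla^jf(c_j)\|\le\tau$. Then*
$$|f(x)|\le m\tau+m^{m/2}\prod_{j<m}2r_j.$$

*Proof.* For unit vectors $u_1,\dots,u_m$, Hölder's inequality and the AM–GM inequality give
$$\|\partial_{u_1}\cdots\partial_{u_m}\psi(x)\|^2=\mathbb E\prod_i\langle g,u_i\rangle^2\le1\cdot3\cdots(2m-1)\le m^m.$$
This proves the first claim.

For $j<m$, let $F_j$ be the supremum of $\|\nabla^jf\|$ on $\operatorname{Ball}(x,r_j)$, and let $F_m=m^{m/2}$. Each point of this ball is joined to $c_j$ by a segment in the ball, of length at most $2r_j$. The balls are nested, so $F_j\le\tau+2r_jF_{j+1}$. Iterating and using $2r_j\le1$ proves the second claim. ∎

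The next packing argument is familiar from nearest neighbor search [8].

**Lemma 2.** *If $P$ is $k$-dimensional, then $\sum_{q\in P}|P\cap\operatorname{Ball}(q,6r_q)|\le2^{O(k)}n\log\Phi$.*

*Proof.* Fix $p\in P$ and a power of two $\rho$. Consider the points $q$ with $\rho\le r_q<2\rho$ and $\|p-q\|\le6r_q$. They are pairwise at least $\rho$ apart and form a set of diameter at most $24\rho$. So there are at most $384^k$ of them. Sum over $p$ and the $O(\log\Phi)$ relevant values of $\rho$. ∎

We also need a standard net hierarchy [15], and include the argument.

**Lemma 3.** *If $P$ is $k$-dimensional, nested $2^i$-nets $N_i$ for all $i$ can be built in time $2^{O(k)}nD\log^2\Phi$. Afterwards $N_i\cap\operatorname{Ball}(q,\rho)$ can be listed in time*
$$2^{O(k)}D\log\Phi\cdot\big(1+|N_i\cap\operatorname{Ball}(q,3\rho)|\big).$$

*Proof.* Only $O(\log\Phi)$ levels lie between a single point and all of $P$. Give each point of $N_{j-1}$ a parent in $N_j$ within distance $2^j$. Each node has $2^{O(k)}$ children.

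To answer a query, descend to level $i$, keeping at level $j$ the nodes within $\rho+2^{j+1}$ of $q$. The parent of each such node was also kept. If $2^j>\rho$, packing bounds the number kept by $2^{O(k)}$. Otherwise they all belong to $N_i\cap\operatorname{Ball}(q,3\rho)$.

Build the levels from the top, extending $N_j$ greedily to $N_{j-1}$. Testing a point and finding its parent takes $O(1)$ queries of radius $O(2^j)$ in the part already built. ∎

### 3.1 Accuracy of Graded Nets

Put $m_0=\sqrt{kL/\ell}$. Then $m_0\ell=\sqrt{kL\ell}$ and $m_0^2\ell/k=L$. In regime (1), every $m=\Theta(m_0)$ satisfies
$$k=o(m),\qquad m\log m=o(L),\qquad m\ell=o(L),\qquad\log(D/m)=(1+o(1))\ell.\tag{2}$$

**Theorem 4.** *Let $X\subset\mathbb R^D$ be $k$-dimensional with diameter at most $\Delta$, where $\Delta\ge1$. For every $m\ge1$ and $B=1+D/m$, graded nets give*
$$\dim V\le(32\Delta)^k(eB)^m\qquad\text{and error at most}\qquad m^mB^{-m(m+1)/k}.$$
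*In regime (1), $\log R\le(1+o(1))\sqrt{kL\ell}$.*

*Proof.* We have $|C_j|\le(32\Delta)^kB^{m-j}$. The number of multi-indices of order $j$ is
$$\binom{D+j-1}{j}\le\frac{(D+m)^j}{j!}=B^j\frac{m^j}{j!}.$$
Multiplying and summing over $j$ bounds $\dim V$.

The distance from $\psi(x)$ to $V$ is the supremum of $f(x)=\langle h,\psi(x)\rangle$ over unit vectors $h\perp V$. For such $h$, the derivative $\nabla^jf$ vanishes on $C_j$. Lemma 1 with $\tau=0$ gives $|f(x)|\le m^{m/2}B^{-m(m+1)/2k}$ on $X$.

Finally, fix $\eta>0$ and take $m=\lceil(1+\eta)m_0\rceil$. By (2), the error bound is $\exp(-((1+\eta)^2-o(1))L)\le\varepsilon$, and $\log\dim V\le(1+\eta+o(1))m_0\ell$. Let $\eta\to0$. ∎

On a patch, we replace net points by low-dimensional discs.

**Theorem 5.** *Fix $k$ and $s$. In regime (1), every $(k,s)$-patch is captured with error $\varepsilon$ by a subspace with $\log\dim V\le(1+o(1))\sqrt{kL\ell/s}$.*

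*Proof.* Fix $\eta>0$. Take $m=\lceil(1+\eta)m_0/\sqrt s\rceil$, $B=1+D/m$ and $J=\lceil L\rceil$. For each $j<m$, cut $[0,1]^k$ into at most $(3\sqrt k)^kB^{m-j}$ cubes of diameter at most $\frac12B^{-(m-j)/k}$.

For each cube pick a corner $u_0$. Let $W$ be the span of the partial derivatives of $\varphi$ at $u_0$ of orders $1,\dots,s-1$, so $\dim W\le s^k$. For every $|\alpha|=j$, put into $V$ the derivatives of $\partial^\alpha\psi$ along $W$ of orders $0,\dots,J-1$, evaluated at $\varphi(u_0)$. Counting as in Theorem 4,
$$\dim V\le(3\sqrt k)^kJ^{s^k}(eB)^m.$$

Let $x=\varphi(u)$, and consider a level-$j$ cube containing $u$. Let $c_j$ be the value at $u$ of the degree-$(s-1)$ Taylor polynomial of $\varphi$ at $u_0$. Then
$$\|c_j-x\|\le r_j:=\tfrac12B^{-s(m-j)/k}.$$
Moreover $c_j-\varphi(u_0)$ lies in $W$ and has norm at most $1$.

Take a unit vector $h\perp V$ and let $f=\langle h,\psi\rangle$. Taylor's theorem along the segment from $\varphi(u_0)$ to $c_j$ gives
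$$\|\nabla^jf(c_j)\|\le\tau:=(J+m)^{(J+m)/2}/J!=e^{-\Omega(L\log L)},$$
since $m=o(J)$. By Lemma 1 and (2),
$$|f(x)|\le m\tau+m^{m/2}B^{-sm(m+1)/2k}\le\sqrt\varepsilon.$$
Also $\log\dim V\le(1+\eta+o(1))m_0\ell/\sqrt s$. Let $\eta\to0$. ∎

### 3.2 Accuracy and Running Time of the Split Transform

**Theorem 6.** *For $k$-dimensional $P$, any bandwidth and any $t\ge1$, Algorithm 1 computes an $\varepsilon$-Gauss transform using*
$$nD\log^3\Phi\cdot2^{O(k)}e^{kt}\binom{D+\mu}{\mu}$$
*arithmetic operations, comparisons and exponentials.*

*Proof.* We use $S_1(q)\ge e^{-r_q^2/2}$ throughout.

If $r_q^2>2L_n$, each omitted point has kernel value at most $e^{-2r_q^2}\le e^{-3L_n}S_1(q)$. The total error is therefore at most $\varepsilon S_1(q)$.

If $r_q^2\le2L_n$, then $S_1(q)\ge e^{-L_n}$. It suffices to approximate each of the $n$ values $K(p,q)$ within $e^{-2L_n}$. This includes $p=q$, whose exact contribution $y_q$ is subtracted.

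If the net point of $p$ is omitted in step 3, then $\|p-q\|\ge2\sqrt{L_n}$, so $K(p,q)\le e^{-2L_n}$.

Otherwise let $c$ be its net point and put $w=\langle p-c,q-c\rangle$. Then
$$|w|\le3L_ne^{-t},\qquad K(p,q)=K(p,c)K(c,q)e^w.$$
The algorithm replaces $e^w$ by its Taylor polynomial of degree $\mu$. Since $K(p,c)K(c,q)\max(1,e^w)\le1$, the error is at most
$$\frac{|w|^{\mu+1}}{(\mu+1)!}\le\Big(\frac e2\,te^{-t}\Big)^{\mu+1}\le e^{-t(\mu+1)/2}\le e^{-3L_n}.$$
Here we used $\mu+1\ge6L_n/t$ and $te^{-t/2}\le2/e$.

For the running time, build the hierarchy of Lemma 3. Find each $r_q$ by querying the bottom level with doubling radii until another point appears. These queries, and those of step 4, have radius at most $2r_q$. By Lemma 2, their total cost is $2^{O(k)}nD\log^3\Phi$.

In step 3, at most $2^{O(k)}e^{kt}$ net points lie within $9\sqrt{L_n}$ of $q$, which also bounds the cost of finding those that are used. Each expansion has $\binom{D+\mu}{\mu}$ monomials. Each monomial is computed from an earlier one in $O(1)$ operations. ∎

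The choice $t=1+\sqrt{L_n\log(2D)/k}$, with $\binom{D+\mu}{\mu}\le(2D)^\mu$, gives the bound
$$nD\log^3\Phi\cdot\exp\Big(O\big(k+\sqrt{kL_n\log(2D)}\big)\Big).$$
A finer choice reaches the threshold.

**Corollary 7.** *Suppose $k\log(2+D/\log n)=o(\log n)$, and the coordinates, labels and bandwidth have $O(\log n)$ bits. For every constant $C>0$, an $n^{-C}$-Gauss transform of a $k$-dimensional set can be computed deterministically in time $n^{1+o(1)}$.*

*Proof.* Put $w=\log(2+D/\log n)$ and $\xi=kw/\log n$, so $\xi\to0$. Take $t=w/\sqrt\xi$, which tends to infinity. Then $kt=\sqrt\xi\log n$. The function $u\log(e(1+D/u))$ is increasing in $u$, so
$$\log\binom{D+\mu}{\mu}\le\frac{6L_n}{t}\log\Big(e+\frac{eDt}{6L_n}\Big)=O\Big(\frac{w+\log t}{t}\Big)\log n=o(\log n).$$
Also $2^{O(k)}D=n^{o(1)}$ and $\log\Phi=O(\log n)$.

Polylogarithmic precision suffices. Squared distances are compared exactly. Each output of step 3 is a sum of $n^{O(1)}$ products, each with $O(\log n)$ factors of size $O(\sqrt{\log n})$. In step 4, we keep the factor $e^{-r_q^2/2}$ separately, represented by its exponent, and compute the remaining factor in $[-n,n]$. ∎

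## 4 Lower Bounds

### 4.1 Hard Data Sets

Let $e_1,\dots,e_B$ be the standard basis of $\mathbb R^B$. The first lemma says that extra coordinates cannot destroy the rank of a product of simplices.

**Lemma 8.** *For $w\in\{1,\dots,B\}^m$, let $x_w=(z_w,\theta_1e_{w_1},\dots,\theta_me_{w_m})$, where the $z_w$ are arbitrary and $0<\theta_j\le1$. The kernel matrix $G$ of these $N=B^m$ points satisfies*
$$G\succeq\lambda I,\qquad\lambda=\prod_j(\theta_j^2/2).$$
*If $\varepsilon<\lambda/N$, their $\varepsilon$-rank is $N$.*

*Proof.* The $j$th simplex has kernel matrix
$$G_j=(1-e^{-\theta_j^2})I+e^{-\theta_j^2}\mathbf 1\mathbf 1^{\top}\succeq(\theta_j^2/2)I.$$
Hence $\bigotimes_jG_j\succeq\lambda I$. The matrix $G$ is the entrywise product of $\bigotimes_jG_j$ with the kernel matrix of the $z_w$. The latter is positive semidefinite with unit diagonal, so the Schur product theorem gives $G\succeq\lambda I$.

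If an entrywise $\varepsilon$-approximation $G'$ has a unit null vector $u$, then $\lambda\le u^\top(G-G')u\le N\varepsilon$. ∎

The second lemma uses these extra coordinates to lower the dimension. For a bit string $b$, padded with zeros, let $z(b)\in[0,1)^k$ be its Z-order point:
$$z(b)_l=\sum_{i\ge0}b_{ik+l}2^{-i-1}.$$

**Lemma 9.** *Assign a vector $v(b)$ to each string in a subset of $\{0,1\}^h$. Suppose that, for every integer $t\ge0$, strings agreeing in their first $tk$ bits satisfy $\|v(b)-v(b')\|\le\sqrt k\,2^{-t}$. Then the set of points $(z(b),v(b))$ is $k$-dimensional and has diameter at most $\sqrt{2k}$.*

*Proof.* If two Z-order points share a half-open dyadic cube of side $2^{-t}$, their strings agree in the first $tk$ bits. The full points are then within $\sqrt{2k}\,2^{-t}$. Taking $t=0$ gives the diameter bound.

Consider a subset with at least two points, diameter at most $\Delta$ and pairwise distances at least $r$. Choose the least $t\ge0$ with $\sqrt{2k}\,2^{-t}<r$. Then $t\ge1$ and $\sqrt k\,2^{-t}\ge r/(2\sqrt2)$.

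The Z-order points of this subset occupy distinct cubes of side $2^{-t}$. These cubes lie in a ball of radius $\Delta+\sqrt k\,2^{-t}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so their number is at most
$$\big(\sqrt{2\pi e}\,(2\sqrt2\,\Delta/r+1)\big)^k\le(16\Delta/r)^k.\qquad∎$$

### 4.2 Optimality of Graded Nets

**Theorem 10.** *Let $B\ge2$ be a power of two with $k+mB\le D$. There is a $k$-dimensional set of $B^m$ points in $\mathbb R^D$, of diameter at most $1$, whose kernel matrix has all eigenvalues at least*
$$(8m)^{-m}B^{-m(m+1)/k}.$$
*In regime (1), $\log R=(1+o(1))\sqrt{kL\ell}$.*

*Proof.* Read a string of $m\log_2B$ bits as a word $w\in\{1,\dots,B\}^m$. Let $v$ have $m$ blocks, the $j$th being $\sqrt{k/(2m)}\,B^{-j/k}e_{w_j}$.

Suppose two strings agree in their first $tk$ bits. Any block $j$ in which they differ has $j\log_2B>tk$, so it contributes at most $(k/m)4^{-t}$ to the squared distance. Thus Lemma 9 applies.

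Scale the resulting set by $1/\sqrt{2k}$. It has the form of Lemma 8 with $\theta_j^2=B^{-2j/k}/(4m)$, which gives the eigenvalue bound.

Now fix $0<\eta<1$. Take $m=\lfloor(1-\eta)m_0\rfloor$, and let $B$ be the largest power of two not exceeding $D/(2m)$. By (2), $k+mB\le D$ and
$$\log(N/\lambda)=((1-\eta)^2+o(1))L<L.$$
So $\log R\ge\log N=(1-\eta-o(1))m_0\ell$. Let $\eta\to0$ and combine with Theorem 4. ∎

The case $B=2$ describes what happens below regime (1). Once $L$ exceeds a constant times $D^2/k+D\log D$, the worst-case rank is at least $2^{\lfloor(D-k)/2\rfloor}$.

**Theorem 11.** *For fixed $k$ and $s$, in regime (1), $\log R_s=(1+o(1))\sqrt{kL\ell/s}$. The lower bound is attained on graphs of $C^\infty$ functions.*

*Proof.* Fix $0<\eta<1$. Take
$$m=\lfloor(1-\eta)m_0/\sqrt s\rfloor,\qquad a=\lfloor(D/2m)^{1/k}\rfloor,\qquad B=a^k.$$
Index the basis of $\mathbb R^B$ by $\{0,\dots,a-1\}^k$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]^k$ and is supported in $(-\frac12,\frac32)^k$. For $1\le j\le m$ define
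$$v_j(z)=\frac{(2a)^{-sj}}{\sqrt m}\sum_{u\in\mathbb Z^k}\chi\big((2a)^jz-2u\big)\,e_{u\bmod a}.$$

The summands have disjoint supports, so the derivatives of $v_j$ of orders up to $s$ are $O_{k,s}(m^{-1/2})$. For a small constant $c=c(k,s)$, the map $\varphi(z)=c\,(z,v_1(z),\dots,v_m(z))$ therefore defines a $(k,s)$-patch. It uses $k+mB\le D$ coordinates.

Consider the points $z=\sum_{j=1}^m2w_j(2a)^{-j}$ with $w_j\in\{0,\dots,a-1\}^k$. For each $j$, the vector $(2a)^jz$ lies in $2u+[0,1)^k$ for some $u\equiv w_j\pmod a$. Their images under $\varphi$ thus have the form of Lemma 8, with $\theta_j=c(2a)^{-sj}/\sqrt m$. Hence
$$\lambda=(c^2/2m)^m(2a)^{-sm(m+1)}.$$

Since $\log(2a)=(1+o(1))\ell/k$, (2) gives $\log(N/\lambda)=((1-\eta)^2+o(1))L$. So $\log R_s\ge(1-\eta-o(1))m_0\ell/\sqrt s$. Let $\eta\to0$ and combine with Theorem 5. ∎

The *maximum information gain* of $X$ is $\gamma_T=\sup\frac12\log\det(I+G)$, over kernel matrices $G$ of $T$ points of $X$, with repetition allowed [19].

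**Corollary 12.** *The asymptotic formulas of Theorems 10 and 11 also give the logarithms of*

1. *the largest number of eigenvalues above $\varepsilon$ of the kernel integral operator, over probability distributions on such sets;*
2. *the largest $\gamma_T$ over such sets, with $\varepsilon=1/T$.*

*Proof.* Let $V$ capture $X$ with error $\varepsilon$. The integral operator has the same nonzero eigenvalues as $\mathbb E[\psi(x)\otimes\psi(x)]$. The quadratic form of the latter is at most $\varepsilon$ on unit vectors in $V^\perp$. So at most $\dim V$ eigenvalues exceed $\varepsilon$. For the uniform distribution on our hard sets, all $N$ eigenvalues are at least $\lambda/N>\varepsilon$.

For the second claim, split $G=G_V+G_\perp$ by projecting the features. Concavity of $\log\det$ gives
$$\log\det(I+G)\le\log\det(I+G_V)+\operatorname{tr}G_\perp\le\dim V\cdot\log(1+T)+1.$$
On a hard set, $\lambda/N>1/T$. Using every point at least $\lfloor T/N\rfloor$ times gives
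$$\gamma_T\ge\tfrac N2\log(1+\lfloor T/N\rfloor\lambda)\ge\tfrac N2\log\tfrac32.\qquad∎$$

### 4.3 Optimality of the Threshold

In Orthogonal Vectors (OV), we are given sets $\mathcal A,\mathcal B$ containing $n$ Boolean vectors in total. We must decide whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. SETH implies the following [20]: for every $\delta>0$ there is a $c$ such that OV in dimension $\lceil c\log n\rceil$ has no $O(n^{2-\delta})$-time algorithm.

**Theorem 13.** *Let $k(n)\le D(n)\le\sqrt n$ be efficiently computable, with $k\log(2+D/\log n)=\Omega(\log n)$. Assume SETH. For every $\delta>0$ there is a $C$ such that no $O(n^{2-\delta})$-time algorithm computes $n^{-C}$-Gauss transforms of $k$-dimensional sets in $\mathbb R^D$ with $O(\log n)$-bit coordinates.*

*Proof.* We may assume $\delta\le\frac12$. Take the constant $c$ for which OV has no $O(n^{2-\delta/3})$-time algorithm. Implied constants below may depend on $c$, $\delta$ and the constant in the hypothesis.

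Put $M=2+D/\log n$. Since $k\le D$, the hypothesis forces $D=\Omega(\log n)$. Lemma 14 in the appendix gives at most $n^{\delta/2}$ encodings $a\mapsto\alpha(a)$, $b\mapsto\beta(b)$ by integer vectors of length $\lfloor D/2\rfloor$. Their norms are at most $\nu=O(\sqrt{M\log n})$. Their inner products lie in $\{0,\dots,U\}$, where $U=O(\log n/\log M)$, and we may take $U$ to be a power of two. It suffices to decide, for each encoding, whether some inner product is zero.

*The point sets.* Let $h=\lceil\log_2n\rceil$ and $\kappa=\min(\lceil k/2\rceil,h)$. Then $\kappa\log M=\Omega(\log n)$. Give the $n$ vectors distinct $h$-bit strings, with Z-order points $z_a,z_b\in[0,1)^\kappa$.

Let $\eta\le1$ be the largest power of two with $2\eta\nu\le\sqrt\kappa\,2^{-h/\kappa}$. Since $h/\kappa=O(\log M)$, we have $1/\eta=M^{O(1)}$. For each $i=0,\dots,U$, form the points
$$p_a=\big(z_a,\ \tfrac{i}{U}\eta\,\alpha(a)\big),\qquad p_b=\big(z_b,\ -\eta\,\beta(b)\big),$$
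with label $0$ on $\mathcal A$ and label $1$ on $\mathcal B$.

These points have at most $D$ coordinates, each of $O(\log n)$ bits. Distinct strings can agree in $t\kappa$ initial bits only if $t<h/\kappa$. Lemma 9 therefore shows that each of these sets is $\kappa$-dimensional, and hence $k$-dimensional.

*The kernel sums.* Put $\zeta_i=e^{-\eta^2i/U}$ and
$$F_a(\zeta)=\sum_{b\in\mathcal B}\omega_{ab}\,\zeta^{\langle\alpha(a),\beta(b)\rangle},\qquad\omega_{ab}=e^{-(\|z_a-z_b\|^2+\eta^2\|\beta(b)\|^2)/2}\ge e^{-\kappa}.$$
In the $i$th instance,
$$S_y(p_a)=e^{-(i\eta/U)^2\|\alpha(a)\|^2/2}F_a(\zeta_i).$$
The first factor is known and is at least $e^{-\kappa}$. As $S_1\le n$, an $\varepsilon$-Gauss transform determines $F_a(\zeta_i)$ within $\varepsilon ne^\kappa$.

*Extrapolation.* The polynomial $F_a$ has degree at most $U$. Its value at $0$ is at least $e^{-\kappa}$ if some inner product with $\alpha(a)$ vanishes, and is $0$ otherwise.

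The nodes lie in $[1/e,1]$ and satisfy $|\zeta_i-\zeta_j|\ge\eta^2|i-j|/(eU)$. The absolute values of the Lagrange coefficients at $0$ therefore sum to at most
$$\sum_{i=0}^U\frac{(eU/\eta^2)^U}{i!\,(U-i)!}\le(2e^2/\eta^2)^U=M^{O(U)}=n^{O(1)}.$$
Also $e^\kappa=n^{O(1)}$. For a large constant $C$, error $\varepsilon=n^{-C}$ thus determines every $F_a(0)$ within $e^{-\kappa}/4$, using polylogarithmic precision.

We make $O(n^{\delta/2}\log n)$ calls, each with $nD\operatorname{polylog}n$ additional work. An $O(n^{2-\delta})$-time transform would therefore solve OV in time $n^{2-\delta/2}\operatorname{polylog}n$, a contradiction. ∎

The proof uses only additive error $\varepsilon n$. So the threshold is the same for additive and relative error.

## 5 Conclusion

At high precision, intrinsic dimension helps the Gaussian kernel greatly, but it does not replace the ambient dimension. The worst-case exponent is $\sqrt{kL\ell}$ for $k$-dimensional sets and $\sqrt{kL\ell/s}$ for patches with $s$ bounded derivatives. These bounds are unconditional, as is the almost-linear algorithm. Only the hardness beyond its threshold relies on SETH. We have not determined the optimal $n^{o(1)}$ factor in the running time.

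## References

1. J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. *CCC*, 2024.
2. J. Altschuler, F. Bach, A. Rudi and J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*, 2019.
3. J. Altschuler and P. Parrilo. Kernel approximation on algebraic varieties. *SIAM J. Appl. Algebra Geom.*, 2023.
4. A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NIPS*, 2017.
5. M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.
6. M. Charikar, M. Kapralov, N. Nouri and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.
7. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018.
8. K. Clarkson. Nearest neighbor queries in metric spaces. *Discrete Comput. Geom.*, 1999.
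9. P. Davis. *Interpolation and Approximation*. Blaisdell, 1963.
10. L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 1991.
11. S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
12. T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 2021.
13. B. Huang, Z. Song, O. Weinstein, J. Yin, H. Zhang and R. Zhang. A dynamic low-rank fast Gaussian transform. arXiv:2202.12329.
14. Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.
15. R. Krauthgamer and J. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.
16. D. Lee, A. Gray and A. Moore. Dual-tree fast Gauss transforms. arXiv:1102.2878.
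17. W. March, B. Xiao and G. Biros. ASKIT: approximate skeletonization kernel-independent treecode in high dimensions. *SIAM J. Sci. Comput.*, 2015.
18. P. Ram, D. Lee, W. March and A. Gray. Linear-time algorithms for pairwise statistical problems. *NIPS*, 2009.
19. N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
20. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
21. R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.
22. C. Yang, R. Duraiswami, N. Gumerov and L. Davis. Improved fast Gauss transform and efficient kernel density estimation. *ICCV*, 2003.
23. Y. Zheng and J. M. Phillips. Coresets for kernel regression. *KDD*, 2017.

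## A Encoding Orthogonal Vectors

**Lemma 14.** *Fix $c,\delta,\gamma>0$. Suppose $\gamma\log n\le D\le\sqrt n$, and put $M=2+D/\log n$. For large $n$, an OV instance in dimension $d=\lceil c\log n\rceil$ has at most $n^{\delta/2}$ encodings $\alpha:\mathcal A\to\mathbb Z^{\lfloor D/2\rfloor}$, $\beta:\mathcal B\to\mathbb Z^{\lfloor D/2\rfloor}$ with the following properties.*

1. *Each is computable in time $nD\operatorname{polylog}n$.*
2. *All squared norms are $O(M\log n)$, and $0\le\langle\alpha(a),\beta(b)\rangle\le O(\log n/\log M)$.*
3. *The vectors $a$ and $b$ are orthogonal if and only if $\langle\alpha(a),\beta(b)\rangle=0$ in some encoding.*

*Proof.* Let $M_0$ be a sufficiently large constant depending on $c$. In both cases below, unused coordinates are set to zero.

**Case $M\ge M_0$.** Split the $d$ coordinates into blocks of $w=\lfloor\frac12\log_2M\rfloor$ bits, padding with zeros. Give each block $2^w$ new coordinates, one for each bit pattern. The vector $\alpha(a)$ marks the pattern of $a$. The vector $\beta(b)$ marks all patterns that are not orthogonal to that of $b$.

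The inner product counts the non-orthogonal blocks, so it is at most $\lceil d/w\rceil=O(\log n/\log M)$. The length is at most $d\sqrt M\le D/2$, and the entries are Boolean. One encoding suffices.

**Case $M<M_0$.** Fix a large integer constant $g$. Split the coordinates into $u=\lceil d/g^4\rceil$ blocks, each arranged in $g$ rows and $g^3$ columns. Associate the columns with the first $g^3$ primes above $g$. Their product is $\Pi=g^{O(g^3)}$.

By the Chinese remainder theorem, row $i$ of a block of $a$ determines an integer $x_i\in[0,\Pi)$ whose residues are the bits of that row. Define $x_i'$ from $b$ in the same way. Modulo each prime, $\sum_ix_ix_i'$ counts the common ones in that column. This count is smaller than the prime. So the two blocks are orthogonal exactly when $\sum_ix_ix_i'=\tau\Pi$ for some integer $0\le\tau<g\Pi$.

For a given $\tau$,
$$\Big(\sum_ix_ix_i'-\tau\Pi\Big)^2=\big\langle(x,\tau\Pi)^{\otimes2},\,(x',-1)^{\otimes2}\big\rangle.$$
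Make one encoding for each choice of $\tau$ in every block, by concatenating these tensor squares. Its inner products are sums of squares, which gives nonnegativity and property 3.

For large enough $g$, the number of encodings is
$$(g\Pi)^u=O\big(n^{O(c\log g/g)}\big)\le n^{\delta/2},$$
and the length is $u(g+1)^2\le\frac\gamma2\log n\le D/2$. All entries are bounded by a constant. Hence the squared norms and inner products are $O(\log n)$, which is the required bound because $M<M_0$. ∎
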